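\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\renewenvironment{proof}{\noindent {\bfseries Proof.}}{\hfill $\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{Undecidability of Weak Maximality for Higher-Order Infinite Horizon
Quadratic Variational Problems on Discrete Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We prove that no algorithm decides whether the zero function is weakly maximal, in the sense of Brock, for a scalar infinite horizon variational problem on the integers whose Lagrangian is a quadratic form with constant rational coefficients. This holds in one fixed, large order, for a one-parameter family of indefinite Lagrangians that share the same Euler--Lagrange equation and are uniformly negative definite on finitely supported variations. As a consequence, no effective system of necessary conditions rejects all non-optimal extremals. The result carries over to the $h$-calculus and, with coefficients polynomial in time, to the $q$-calculus, for rational $h$ and $q$. Continuous time is not covered.
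\end{abstract}


\section{Introduction}

We study the maximization, over an unbounded time scale, of a delta integral that depends on higher-order delta derivatives. The integral may diverge, so paths are compared through their partial integrals. Following Brock \cite{Brock}, a path is weakly maximal when no competitor eventually stays ahead of it by a fixed positive amount.

The Euler--Lagrange equation and the initial data leave a family of candidates, and conditions at infinity are needed to discard the false ones. Martins and Torres \cite{MT}, building on \cite{MMT,OCN}, obtained $r$ transversality conditions for a problem of order $r$. They point out that their hypotheses cannot be checked in advance, and that the optimality of a surviving candidate is a separate matter. Other necessary conditions, under various hypotheses, are given in \cite{Kamihigashi,Belyakov,Khlopin}. Can this line of work be completed? That is, is there a list of verifiable necessary conditions that rejects every false candidate?

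Quadratic Lagrangians with constant coefficients are the first class in which one would expect such a list. Linear-quadratic problems have an algebraic theory, based on Riccati equations and matrix inequalities \cite{Willems71,Willems72}. See \cite{Trentelman} for indefinite costs with a free endpoint, and \cite{HYZ} for overtaking criteria.

Our goal is to show that, in discrete time, the answer is negative already in this class, with one scalar unknown and no constraints. The main result, Theorem~\ref{main}, gives a family of quadratic Lagrangians of fixed order in which the zero function is weakly maximal exactly when a prescribed Turing machine halts. All members of the family have the same linear Euler--Lagrange equation. In all of them zero satisfies the transversality conditions of \cite{MT} and is the unique maximizer on every bounded interval with zero boundary data.

Undecidability is known for stability questions about switched linear systems \cite{BT}, piecewise affine maps \cite{BBKPT}, and polynomial vector fields \cite{Korda,SLL}. There the computation is carried by a switching rule or by nonlinear dynamics. As in \cite{BBKPT}, we start from Hooper's theorem on immortal Turing machines \cite{Hooper} and store the tape in two real numbers. The new step is to make a single quadratic functional of a single sequence impose many nonlinear equations at once. We know of no earlier undecidability theorem for weak maximality in quadratic problems.

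Section~\ref{sec:prelim} contains the definitions and the two results that we quote. The main theorem is stated in Section~\ref{sec:main}. Its lemmas are in Section~\ref{sec:lemmas}, its proof is in Section~\ref{sec:proof}, and its consequences are in Section~\ref{sec:cor}. Two examples (Section~\ref{sec:ex}) and some final comments (Section~\ref{sec:conc}) close the paper.


\section{Preliminaries}
\label{sec:prelim}

We use the notation of \cite{BP}. On a time scale $\T$ with $\sup\T=+\infty$, the forward jump is $\sigma(t)=\inf\{s\in\T:s>t\}$ and the graininess is $\mu(t)=\sigma(t)-t$. Only points with $\mu(t)>0$ will occur. Thus $x^\Delta=(x^\sigma-x)/\mu$, where $x^\sigma=x\circ\sigma$, and $\int_a^T f(t)\Delta t=\sum_{a\le t<T}\mu(t)f(t)$. The problem of \cite{MT}, with zero initial data, is
\begin{equation}
\label{problem}
\begin{gathered}
\int_a^{+\infty}L\left(t,x^{\sigma^r}(t),x^{\sigma^{r-1}\Delta}(t),\ldots,x^{\Delta^r}(t)\right)\Delta t\longrightarrow\max,\\
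x^{\Delta^i}(a)=0,\quad i=0,\ldots,r-1.
\end{gathered}
\end{equation}
Every real-valued function satisfying the initial conditions is admissible. We write $J_T(x)$ for the integral from $a$ to $T$.

\begin{definition}
An admissible function $x_*$ is weakly maximal if
$$
\liminf_{T\to+\infty}\left(J_T(x)-J_T(x_*)\right)\le0
$$
for every admissible $x$. It is overtaking optimal if the same holds with $\limsup$.
\end{definition}

Until Corollary~\ref{cor:scales} we take $\T=\Z$ and $a=0$. The arguments of $L$ are then related to $x(t),\ldots,x(t+r)$ by an invertible integer matrix, and we write Lagrangians in the latter variables. Admissibility means $x(0)=\cdots=x(r-1)=0$, and we extend admissible functions by zero to negative times. The letter $S$ denotes the shift of sequences, $(Sx)(t)=x(t+1)$.

A Turing machine is \emph{immortal} if it runs forever from some configuration. The state and the whole two-sided infinite tape of that configuration are arbitrary. Fix a standard enumeration $\mathcal M_0,\mathcal M_1,\ldots$ of Turing machines.

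\begin{theorem}{\rm \cite{Hooper}}
\label{thm:hooper}
From $e$ one can compute a Turing machine $\mathcal T_e$ that is immortal if and only if $\mathcal M_e$ does not halt on the blank tape.
\end{theorem}

\begin{theorem}{\rm \cite{BG}}
\label{thm:signs}
For every sequence of vectors of norm at most $1$ in $\R^D$, there is a choice of signs for which all partial sums of the signed sequence have norm at most $2D$.
\end{theorem}


\section{Main Results}
\label{sec:main}

\begin{theorem}[Undecidability of weak maximality]
\label{main}
Let $\T=\Z$ and $a=0$. There exist an integer $r$, a rational polynomial $\mathcal P$ of degree at most $r$ whose roots all have modulus $2$, rational quadratic forms $G^0,G^1$ on $\R^r$, and a computable map $e\mapsto n(e)$ into the positive integers, with the following properties. For $\kappa\in[0,1]$ put $G_\kappa=G^0+\kappa G^1$ and
\begin{equation}
\label{lagr}
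L_\kappa=-\bigl(\mathcal P(S)x\bigr)(t)^2+G_\kappa\bigl(x(t+1),\ldots,x(t+r)\bigr)-G_\kappa\bigl(x(t),\ldots,x(t+r-1)\bigr).
\end{equation}
\begin{enumerate}
\item There is $c>0$ such that $\lim_{T\to+\infty}J_T(x)\le-c\sum_t x(t)^2$ for every $\kappa$ and every admissible $x$ of finite support.
\item For $\kappa=1/n(e)$, the function $x_*\equiv0$ is weakly maximal for problem \eqref{problem} with Lagrangian $L_\kappa$ if and only if $\mathcal M_e$ halts on the blank tape.
\end{enumerate}
\end{theorem}

The proof is in \S\ref{sec:proof}, and its plan is as follows. A competitor that stays ahead of zero must satisfy one quadratic inequality at each large time. We remove an exponential factor and split the competitor into $D$ interleaved sequences. The inequalities force one of these to approach a fixed periodic sequence, which serves as a clock. The others then supply one nonzero vector per period, and each phase of the clock tests one quadratic equation between consecutive vectors. Lemma~\ref{lem:chain} provides the equations, Lemmas~\ref{lem:pulse}--\ref{lem:Phi} construct the clock, and Lemma~\ref{lem:classes} handles the interleaving.


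\subsection{Fundamental Lemmas}
\label{sec:lemmas}

Let $q_1,\ldots,q_m$ be quadratic forms on $\R^D\times\R^D$. A \emph{chain} is a sequence of nonzero vectors $Y_k=(Y_k^0,\ldots,Y_k^{D-1})$, $k\ge0$, such that $q_j(Y_k,Y_{k-1})=0$ for all $j$ and all $k\ge1$.

\begin{lemma}
\label{lem:chain}
There exist integers $D\ge3$ and $m$, quadratic forms $q_j=q_j^0+\kappa q_j^1$, $1\le j\le m$, with $q_j^0,q_j^1$ rational, and a computable map $e\mapsto n(e)$ such that:
\begin{enumerate}
\item each $q_j(Y,\bar Y)$ is bilinear or depends on $Y$ only, and $q_1=(Y^0)^2+\bigl(\sum_l2^{-l}Y^l\bigr)^2$;
\item for $\kappa=1/n(e)$, a chain exists if and only if $\mathcal M_e$ does not halt on the blank tape.
\end{enumerate}
\end{lemma}

\begin{proof}
Include the scanned symbol in the state of $\mathcal T_e$, and view the two halves of the tape as stacks. A rule then consists of a direction and four nonnegative integers: the old state, the new state, the symbol popped from one stack, and the symbol pushed on the other.

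Fix a nondeterministic counter machine $\mathcal U$ (see \cite{Minsky}) whose instructions increment a counter, decrement a positive counter, or check that a counter is zero. Started with $n$ in its first counter and $0$ in the others, it works in two stages. First, by repeated halving, it finds the largest $e$ with $2^e\mid n$ and erases everything else. This takes $O(n)$ steps, with counters at most $n$. Second, it computes the rules of $\mathcal T_e$, picks one, writes its four integers in the first four counters, and stops in one of two final states according to the direction.

Let $b(e)$ be a computable bound for the running time and counter values of the second stage, and for the symbols of $\mathcal T_e$. Put $n(e)=2^e(2b(e)+1)$. For $n=n(e)$, every run of $\mathcal U$ keeps its counters at most $n$ and takes at most $C_1n$ steps, where $C_1$ is an absolute integer.

Let $\kappa=1/n(e)$. Consider a cube $[0,1]^d$ with one coordinate for the control state of $\mathcal U$, a timer $\tau$, coordinates $R_1,R_2,\ldots$ for the counters multiplied by $\kappa$, and three more coordinates $s,X,Z$. We allow two kinds of transition $v\to v'$ inside the cube.
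\begin{itemize}
\item An instruction of $\mathcal U$ prescribes the old and new control states, requires $R_i'=R_i\pm\kappa$ or $R_i'=R_i=0$, and sets $\tau'=\tau+\kappa/C_1$. The other coordinates do not change.
\item A restart goes from a final state to the initial state. It sets $\tau'=0$, $R_1'=1$, and the other counters to $0$. It also requires
$$
s=R_1,\qquad s'=R_2,\qquad X=R_3+\kappa X'/2,\qquad Z'=R_4+\kappa Z/2,
$$
with $X$ and $Z$ exchanged for the other direction.
\end{itemize}
These transitions form a fixed finite list of systems of affine equations, with coefficients affine in $\kappa$.

If $X=b\kappa+\kappa X'/2$ for a tape symbol $b$ and some $X'\in[0,1]$, then $b$ and $X'$ are unique. In that case define the word of $X$ as $b$ followed by the word of $X'$. Otherwise let the word of $X$ be empty. Every infinite word arises in this way, so an infinite run of $\mathcal T_e$ gives an infinite sequence of transitions.

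Conversely, in an infinite sequence of transitions the timer forces infinitely many restarts. After the first restart, $\mathcal U$ is simulated exactly. Each later restart therefore applies a rule of $\mathcal T_e$ to the state $s/\kappa$ and to the words of $X$ and $Z$, and it never pops an empty word. Extending finite words arbitrarily, we see that $\mathcal T_e$ is immortal.

It remains to write the transitions as quadratic equations. Let $Y^1,\ldots,Y^{D-2}$ consist of a scalar $v_0$, four vectors $v,v',\hat v,\hat v'\in\R^d$, and one scalar $\iota_j$ for each system in the list. Impose
$$
v_i^2+\hat v_i^2=v_0v_i,\quad (v_i')^2+(\hat v_i')^2=v_0v_i',\quad \iota_j^2=v_0\iota_j,\quad v_0\sum_j\iota_j=v_0^2,\quad \iota_j\,\Lambda(v_0,v,v')=0,
$$
where $\Lambda$ runs over the homogenized equations of the $j$th system. Add the equation $q_1=0$, which determines $Y^0$ and $Y^{D-1}$. A nonzero solution has $v_0\ne0$, and the equations say that $v/v_0\to v'/v_0$ is a transition in the cube. Every transition is represented. Finally, the bilinear equations $v_0(Y)v_i'(\bar Y)=v_i(Y)v_0(\bar Y)$ join consecutive transitions. Theorem~\ref{thm:hooper} completes the proof.
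\end{proof}

For an odd integer $l\ge3$ and an $l$-periodic sequence $\alpha$, put
$$
\varphi_l(\alpha)=\alpha_0\sum_{k=1}^{l-1}(-2)^k\alpha_k .
$$

\begin{lemma}
\label{lem:pulse}
We have $\max_t\varphi_l(S^t\alpha)\ge0$, with equality if and only if $\alpha$ has at most one nonzero entry per period.
\end{lemma}

\begin{proof}
For such sequences all $\varphi_l(S^t\alpha)$ vanish. It suffices to show that no other sequence has $\varphi_l(S^t\alpha)\le0$ for all $t$. Suppose that $\alpha\neq0$ satisfies these inequalities. Put $b_t=\sum_{k=1}^{l-1}(-2)^k\alpha_{t+k}$ and $Z_t=\sum_{k=t}^{t+l-1}(-2)^k\alpha_k$. Then
$$
Z_t=(-2)^t(b_t+\alpha_t),\qquad Z_{t+1}=(-2)^t(b_t-2^l\alpha_t),\qquad Z_{t+l}=-2^lZ_t .
$$
Since $\alpha_tb_t\le0$, we can write $Z_t=\chi_tZ_{t+1}$ with $\chi_t\in[-2^{-l},1]$. Some $Z_t$ is nonzero, and for that $t$ we get $\chi_t\cdots\chi_{t+l-1}=-2^{-l}$. Hence one factor equals $-2^{-l}$ and the others equal $1$. But $\chi_k=1$ implies $\alpha_k=0$.
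\end{proof}

Fix a prime $p\ge\max\{7,m+4\}$, and set
$$
N=3p,\qquad \theta=4^{-D},\qquad P(\zeta)=(\zeta^p-1)(\zeta^2+\zeta+1).
$$
Every $c\in\ker P(S)$ is uniquely a sum $\alpha+\beta$, where $\alpha$ is $p$-periodic, $\beta$ is $3$-periodic, and the two have the same mean. Let $\V$ be the space of pairs $z=(c,w)$ with $c\in\ker P(S)$ and $w$ a $3$-periodic sequence of mean zero. For $N$-periodic sequences, $|\cdot|$ is the Euclidean norm over $N$ consecutive indices. The \emph{clock} is
$$
\omega=\bigl(p\,\mathbf 1_{p\Z}+3\,\mathbf 1_{3\Z},\,0\bigr)\in\V,
$$
and $\mathcal O$ is the union of the $N$ distinct lines $\R S^t\omega$. For a rational $\delta\ge0$ define, on $\V$,
$$
f_t(z)=\varphi_p(S^t\alpha)+\varphi_3(S^t\beta)+(4\alpha_{t+2}-\alpha_{t+1})w_t-\delta\alpha_t\beta_t .
$$
Then $f_t(z)=f_0(S^tz)$ and
\begin{equation}
\label{fomega}
f_t(\omega)=-3p\delta\,\mathbf 1_{N\Z}(t),\qquad f_t(0,w)=0 .
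\end{equation}
Let $\ell_t$ be the differential of $f_t$ at $\omega$, and let
$$
T_0=\{p-2,\,p-1,\,2p-2,\,2p-1\}\cup\{2p,\ldots,3p-1\}.
$$

\begin{lemma}
\label{lem:weights}
There are $\delta_0>0$ and $C$ such that the following holds for $0\le\delta\le\delta_0$.
\begin{enumerate}
\item If $\xi\in\V$ is orthogonal to $\omega$, then $|\xi|\le C\max_{t\in T_0}\ell_t(\xi)$.
\item There are rational weights $W_1,\ldots,W_{N-1}\in[1/C,C]$ with $\sum_tW_t\ell_t=0$. With $W_0=W_N=0$, the numbers $\widetilde W_t=W_t-\theta W_{t+1}$ vanish for $1\le t\le m$ and for $t=p+1$, while $\widetilde W_{2p+1}\ge1/C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let first $\delta=0$. For $l\in\{3,p\}$, the differential of $\varphi_l\circ S^i$ at $l\,\mathbf 1_{l\Z}$ is
$$
\ell^l_0(\alpha)=l\sum_{k=1}^{l-1}(-2)^k\alpha_k,\qquad \ell^l_i(\alpha)=l(-2)^{l-i}\alpha_i\quad(1\le i<l).
$$
Therefore $\sum_i\pi_i^l\ell_i^l=0$, where $\pi^l$ is the probability vector proportional to $1$ at $i=0$ and to $2^{2i-l}$ at $i\ge1$. We have $\pi^3=(2,1,4)/7$ and $\pi^p_{p-1}=4\pi^p_{p-2}$. Since $p\ge7$, also $\sum_{i\le p-3}\pi_i^p<1/7$.

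Identify $t$ with the cell $(i,j)=(t\bmod p,\,t\bmod3)$ of a $p\times3$ array. For $\xi=(\alpha+\beta,w)$,
$$
\ell_t(\xi)=\ell_i^p(\alpha)+\ell_j^3(\beta)+p\,\bigl(4\cdot\mathbf 1_{i=p-2}-\mathbf 1_{i=p-1}\bigr)w_j .
$$
The set $T_0$ contains the last two rows and one cell of every other row. Give that one cell of row $i$ the weight $\pi_i^p$. Column $j$ then has weight less than $\pi_j^3$, and we split the remainder between its last two cells in the ratio $1:4$. This defines positive weights $W^0_t$, $t\in T_0$, with row sums $\pi^p$ and column sums $\pi^3$. Consequently $\sum_tW_t^0\ell_t=0$.

Suppose that $\ell_t(\xi)\le0$ on $T_0$. Then all these numbers vanish. The last two rows give
$$
\ell^p_{p-2}(\alpha)+4\ell^p_{p-1}(\alpha)+5\ell^3_j(\beta)=0\qquad\text{for all }j.
$$
So $\ell_j^3(\beta)$ does not depend on $j$, and it is zero because $\sum_j\pi^3_j\ell^3_j=0$. The last row now shows that $w$ is constant, hence zero. Then all $\ell_i^p(\alpha)$ vanish. Thus $\alpha$ is supported on $p\Z$ and $\beta$ on $3\Z$. Their means agree, so $\xi\in\R\omega$. Part~1 follows by compactness, and it persists for small $\delta$.

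For $1\le t<N$ we have $\ell_t(\omega)=2f_t(\omega)=0$. By part~1, some of the $\ell_t$ with $t\in T_0$ form a basis of the annihilator of $\omega$ for all small $\delta$. Take the weights $W_t^0$ on $T_0$, and $\varepsilon_0\theta^{-t}$ on the rest of $\{1,\ldots,N-1\}$, with $\varepsilon_0>0$ rational. The weighted sum of the $\ell_t$ is $O(\varepsilon_0+\delta)$. We cancel it by changing the weights of the basis elements by $O(\varepsilon_0+\delta)$. Then $\widetilde W_t=0$ for $1\le t\le p-4$ and for $p\le t\le2p-4$, and
$$
\widetilde W_{2p+1}=(1-4\theta)\pi_1^p+O(\varepsilon_0+\delta).
$$
It remains to fix $\varepsilon_0$ and $\delta_0$ small.
\end{proof}

The relation $\sum W_t\ell_t=0$ concerns only perturbations inside $\V$. The next lemma extends it to all perturbations.

\begin{lemma}
\label{lem:Phi}
For $0\le\delta\le\delta_0$ there is a rational quadratic form $\Phi$ in the entries $z_t\in\R^2$, $-N\le t\le2N$, with coefficients bounded independently of $\delta$, such that
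\begin{equation}
\label{PhiV}
\Phi(S^tz)=\sum_{j\ge0}\theta^jf_{t-j}(z)\qquad\text{for }z\in\V .
\end{equation}
Moreover, the form $\Psi(z)=\sum_{t=0}^{N-1}\widetilde W_t\,\Phi(S^tz)$ satisfies $\Psi(\lambda\omega+\xi)=\Psi(\xi)$ for all $\lambda\in\R$ and all sequences $\xi:\Z\to\R^2$.
\end{lemma}

\begin{proof}
The form $\sum_{j\ge0}\theta^jf_{-j}$ on $\V$ is rational, since $f_t$ is periodic in $t$. Extend it, by orthogonal projection, to a form $\Phi^0$ in $z_0,\ldots,z_{N-1}$. Let $\Lambda$ be the differential at $\omega$ of $\sum_{t=0}^{N-1}\widetilde W_t\Phi^0(S^tz)$. On $\V$ this sum equals $\sum_tW_tf_t$, so $\Lambda$ vanishes on $\V$.

Choose a rational linear form $\psi$ in $z_0,\ldots,z_{N-1}$ that equals $\alpha_{-1}/p$ on $\V$, and put
$$
\Phi(z)=\Phi^0(z)-\psi(z)\,\Lambda(S^{-2p-1}z)/\widetilde W_{2p+1}.
$$
The correction vanishes on $\V$, which gives \eqref{PhiV}. Now $\psi(S^t\omega)$ is $1$ for $t\equiv1\pmod p$ and $0$ otherwise, and $\widetilde W_1=\widetilde W_{p+1}=0$. Hence the correction contributes exactly $-\Lambda$ to the differential of $\Psi$ at $\omega$. That differential is therefore zero, which is the last assertion.
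\end{proof}

On $N$-periodic sequences, the operator $Q=\frac1p\sum_{j=0}^{p-1}S^{3j}-\frac1N\sum_{j=0}^{N-1}S^j$ is the orthogonal projection onto the $3$-periodic sequences of mean zero. Given $\eta>0$, a sequence $y:\Z\to\R$ and $i\in\Z$, define
\begin{equation}
\label{classes}
c^i_t=y(i+Dt),\qquad w^i=\eta\,Q\bigl(c^{i+1}+\cdots+c^{i+D-1}\bigr),\qquad z^i=(c^i,w^i).
\end{equation}
Note that $z^{i+D}=Sz^i$.

\begin{lemma}
\label{lem:classes}
There is a rational $\eta>0$ with the following property. Let $\delta=0$. Suppose that $y\ne0$, that all $c^i$ lie in $\ker P(S)$, and that $f_t(z^i)\le4|w^i|^2$ for all $i$ and $t$. Put $c_*=\max_i|c^i|$. Then, for each $i$, either $|c^i|\le c_*/12$, or else $|c^i|\ge c_*/2$ and $z^i\in\mathcal O$.
\end{lemma}

\begin{proof}
We claim that, for some $\eta_0>0$, every $z=(c,w)\in\V$ with $|w|\le\eta_0|c|$ and $\max_tf_t(z)\le4|w|^2$ lies in $\mathcal O$. Otherwise there are counterexamples converging to a pair $(c,0)$ with $|c|=1$. By the Chinese remainder theorem, this limit satisfies
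$$
\max_t\varphi_p(S^t\alpha)+\max_t\varphi_3(S^t\beta)\le0.
$$
By Lemma~\ref{lem:pulse} and the equality of the means, it lies in $\mathcal O$. After a shift, the counterexamples are $\lambda\omega+\xi$ with $\xi\perp\omega$, $0\ne\xi\to0$, and $|\lambda|$ bounded away from zero. Lemma~\ref{lem:weights} gives
$$
\max_{t\in T_0}f_t(\lambda\omega+\xi)\ge|\lambda||\xi|/C-O(|\xi|^2)>4|\xi|^2\ge4|w|^2
$$
for small $\xi$. This contradiction proves the claim.

The ratio $\gamma=|Qc|/|c|\in\,]0,1]$ is the same for all nonzero $(c,0)\in\mathcal O$. Put $\tau=\gamma/(4D)\le1/12$ and take $\eta\le\eta_0\tau/D$. Call $i$ large if $|c^i|\ge\tau c_*$. By the claim, $z^i\in\mathcal O$ for every large $i$, and in particular $w^i=0$.

Let $i<i'$ be consecutive large indices. Subtracting $w^{i'}=0$ from $w^i=0$ gives
$$
\sum_{i<l\le i'}Qc^l=S\sum_{i\le l<i'}Qc^l .
$$
Hence $\gamma\bigl||c^{i'}|-|c^i|\bigr|\le2(i'-i)\tau c_*$. Starting from an index where $|c^i|=c_*$ and moving through $D$ indices, we find $|c^i|\ge c_*/2$ for all large $i$.
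\end{proof}


\subsection{Proof of Theorem~\ref{main}}
\label{sec:proof}

Fix $\eta$ as in Lemma~\ref{lem:classes}. We shall choose positive rational numbers $\nu\le1$, $\varepsilon$, $M\ge1$ and $\delta\le\delta_0$, in this order. The constants denoted by $C$ do not depend on these four numbers, on $\kappa\in[0,1]$, or on the competitor.

\medskip\noindent\textit{Step 1: the Lagrangian.}
Let $y:\Z\to\R$ vanish at all sufficiently negative times. In addition to \eqref{classes}, define
$$
u^i_t=\Bigl(2^l\bigl(P(S)c^{i+l}\bigr)_t\Bigr)_{l=0}^{D-1}\in\R^D .
$$
Let $\|\cdot\|$ be the Euclidean norm of a sequence restricted to $I=\{-4N,\ldots,4N-1\}$. Omitting the superscript $i$, put
\begin{gather*}
h_t=\sum_{j=1}^mq_j(u_{t-j},u_{t-j-N}),\qquad V_t=\min_{z'\in\V}\|S^tz-z'\|^2,\qquad \rho_t=w_t^2+w_{t+1}^2,\\
E_t=\Phi(S^tz)+\nu h_t+\sum_{j\ge0}\theta^j|u_{t-j}|^2,\\
H_t=E_t-E_{t-1}+\tfrac14E_{t-2}+MV_t-\rho_t .
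\end{gather*}
These quantities depend on $(i,t)$ only through $s=i+Dt$, and we also write $H(s)=H^i_t$. Collecting terms gives
\begin{equation}
\label{split}
H_t=MV_t+H_t'+C_*\sum_{j\ge2}\theta^j|u_{t-j}|^2,\qquad C_*=\Bigl(1-\frac1{2\theta}\Bigr)^2>0 .
\end{equation}
Here $H'_t$ is a quadratic form in the entries $c^{i+l}_{t+j}$, $0\le l<D$, $|j|\le3N$, with coefficients bounded by $C$.

Set $x(s)=2^sy(s)$ and $\mathcal P(\zeta)=P\bigl((\zeta/2)^D\bigr)$. The roots of $\mathcal P$ have modulus $2$, and
$$
\sum_{j\ge2}\theta^j|u_{t-j}|^2=4^{-s}\sum_{s'<s-D}\bigl(\mathcal P(S)x\bigr)(s')^2 .
$$
So, for a sufficiently large fixed $r_0$, with $r=2r_0+1\ge\deg\mathcal P$ and $T=s-r_0$, we have
$$
-\frac{4^s}{C_*}H(s)=G_\kappa\bigl(x(T),\ldots,x(T+r-1)\bigr)-\sum_{s'<T}\bigl(\mathcal P(S)x\bigr)(s')^2,
$$
where $G_\kappa=G^0+\kappa G^1$ and $G^0,G^1$ are rational quadratic forms independent of $s$. We use this $G_\kappa$ in \eqref{lagr}. For admissible $x$ the terms with $s'<0$ vanish, and therefore
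\begin{equation}
\label{JH}
J_T(x)=-4^{T+r_0}H(T+r_0)/C_* .
\end{equation}
If $x$ has finite support, then $J_T(x)=-\sum_{s\in\Z}(\mathcal P(S)x)(s)^2$ for large $T$. Part~1 of the theorem follows from Parseval's identity, because $\mathcal P$ has no root on the unit circle.

By Lemma~\ref{lem:chain}, it remains to show that zero fails to be weakly maximal exactly when a chain exists. In Steps 2--5 we assume that zero is not weakly maximal. By \eqref{JH}, there is then a sequence $y$ with $H^i_t<0$ for $0\le i<D$ and all $t\ge t_0$.

\medskip\noindent\textit{Step 2: slow variation.}
Put $A_t^2=\sum_{i=0}^{D-1}\|S^tc^i\|^2$. By \eqref{split}, $MV_t^i<CA_t^2$ for $t\ge t_0$. Thus $A_t>0$, and each $S^tc^i$ is within $CA_t/\sqrt M$ of $\ker P(S)$ on $I$. In particular $|u^i_t|\le CA_t/\sqrt M$. Comparing $c^i_{t-4N}$ and $c^i_{t+4N}$ with $c^i_t$, we get
\begin{equation}
\label{slow}
\Bigl|\,\|S^{t+1}c^i\|^2-\|S^tc^i\|^2\Bigr|\le C\,(A_t^2+A_{t+1}^2)/\sqrt M .
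\end{equation}
We take $M$ so large that $2/3\le A_{t+1}^2/A_t^2\le3/2$ for $t\ge t_0$.

For fixed $i$ consider
\begin{equation}
\label{F}
F_t=E_t-\theta E_{t-1}=|u_t|^2+\Phi(S^tz)-\theta\Phi(S^{t-1}z)+\nu(h_t-\theta h_{t-1}).
\end{equation}
Put $g_t=MV_t-H_t$, so that $(1-\frac12S^{-1})^2E=\rho-g$. All sequences vanish at very negative times, and hence
$$
F_t=\sum_{j\ge0}K_j(\rho_{t-j}-g_{t-j}),\qquad K_j=2^{-j}\bigl(1+(1-2\theta)j\bigr)>0 .
$$
The terms with $t-j<t_0$ contribute $O(t2^{-t})=o(A_t^2)$. Therefore
\begin{equation}
\label{RB}
F_t=R_t-B_t+o(A_t^2),\qquad R_t=\sum_{j=0}^{t-t_0}K_j\rho_{t-j},\qquad B_t=\sum_{j=0}^{t-t_0}K_jg_{t-j}.
\end{equation}
Since $g_t\ge MV_t\ge0$ for $t\ge t_0$, $K_0=1$, and $K_j\le2K_{j+1}$, we have
\begin{equation}
\label{B}
0\le MV_t\le B_t\le2B_{t+1}.
\end{equation}

\medskip\noindent\textit{Step 3: approximate synchronization.}
Put $c_*(t)=\max_{0\le i<D}\|S^tc^i\|$. We claim that for every $\varepsilon>0$ there are $M_0$ and $\delta_1>0$ with the following property. If $M\ge M_0$ and $\delta\le\delta_1$, then for every $y$ as above, all large $t$, and $0\le i<D$, one of the following holds:
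\begin{enumerate}
\item[(a)] $\|S^tc^i\|\le c_*(t)/4$;
\item[(b)] $\|S^tc^i\|\ge c_*(t)/3$, and $S^tz^i$ is within $\varepsilon A_t$ of $\mathcal O$ on $I$.
\end{enumerate}
If not, there are counterexamples with $M\to\infty$ and $\delta\to0$, each failing at arbitrarily large times. In the $n$th one, choose a failing time $t_n\ge t_0+n$ so late that the error in \eqref{RB} is at most $A_t^2/n$ in absolute value for $t\ge t_n-n$. Shift $t_n$ to the origin and divide by $A_{t_n}$.

By Step 2, a subsequence converges pointwise to some $y\ne0$ with all $c^i\in\ker P(S)$. For this limit $u^i=0$ and $z^i\in\V$. By \eqref{PhiV}, the normalized $F_t$ converge to $f_t(z^i)$, taken with $\delta=0$. The series $\sum K_j(3/2)^j$ converges and $\sum K_j\le4$. So \eqref{RB}, \eqref{B} and dominated convergence give $f_t(z^i)\le4|w^i|^2$ for all $i,t$. Lemma~\ref{lem:classes} now shows that (a) or (b) holds at time $t_n$, for every $i$, far along the subsequence. This contradiction proves the claim.

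At each large time some $i$ satisfies (b). By \eqref{slow}, for $M$ large it cannot pass from (b) to (a) in one step, so it satisfies (b) from then on. We fix this $i$. The lines forming $\mathcal O$ are distinct, and consecutive windows overlap in more than $N$ indices. Hence, for $\varepsilon$ small, $z$ stays close to multiples of one and the same translate of $\omega$. After translating $t$, we may assume that this translate is $\omega$. For large $k$ we then have an orthogonal decomposition on $I$,
$$
S^{kN}z=\lambda_k\omega+\xi_k,\qquad \|\xi_k\|\le C\varepsilon|\lambda_k|,\qquad A_{kN}/C\le|\lambda_k|\le CA_{kN}.
$$

\medskip\noindent\textit{Step 4: exact synchronization.}
Define
$$
X=\limsup_k\frac{\|\xi_k\|^2}{\lambda_k^2},\qquad
U=\limsup_k\max_{0<t<N}\frac{|u_{kN+t}|^2}{\lambda_k^2},\qquad
B=\limsup_k\max_{0\le t<N}\frac{B_{kN+t}}{\lambda_k^2}.
$$
We know that $X\le C\varepsilon^2$ and $U<\infty$. We show that $X=U=B=0$.

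The second component of $\omega$ is zero, so $\rho_{kN+t}\le\|\xi_k\|^2$ for $0\le t<N$. Together with the slow variation of $A_t$, this gives
\begin{equation}
\label{R}
\limsup_kR_{kN+t}/\lambda_k^2\le CX\qquad(0\le t<N).
\end{equation}
If $t$ is not congruent to any of $1,\ldots,m$ modulo $N$, then $h_t$ involves no $u_{t'}$ with $N\mid t'$. Thus
\begin{equation}
\label{h}
\limsup_k|h_{kN+t}|/\lambda_k^2\le CU\qquad(t\in\{-1,0\}\ \text{ or }\ m<t<N).
\end{equation}

Summing \eqref{F} against the weights and using Lemma~\ref{lem:Phi}, we obtain
$$
\sum_{t=1}^{N-1}W_tF_{kN+t}=\sum_{t=1}^{N-1}W_t|u_{kN+t}|^2+\Psi(\xi_k)+\nu\sum_{t=0}^{N-1}\widetilde W_th_{kN+t}.
$$
There is no term linear in $\xi_k$: we have $|\Psi(\xi_k)|\le C\|\xi_k\|^2$. Also $\widetilde W_t=0$ for $1\le t\le m$, so \eqref{h} bounds the last sum. Insert \eqref{RB} on the left, and use \eqref{R} and $B_{kN}\le2B_{kN+1}$. This yields $U+B\le CX+C\nu U$. We fix $\nu$ with $C\nu\le1/2$, and obtain
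\begin{equation}
\label{UB}
U+B\le CX .
\end{equation}

Next, let $\xi_k'\in\V$ be the orthogonal projection of $\xi_k$ on $I$. Then $\xi_k'\perp\omega$ and $\|\xi_k-\xi_k'\|^2=V_{kN}$. For $t\in T_0$, equations \eqref{fomega} and \eqref{PhiV} give
$$
\Phi(S^{kN+t}z)-\theta\Phi(S^{kN+t-1}z)\ge\ell_t(\lambda_k\xi_k')-C\bigl(\|\xi_k\|^2+|\lambda_k|\sqrt{V_{kN}}\bigr).
$$
By \eqref{F}--\eqref{B}, the left side is at most $R_{kN+t}+|h_{kN+t}|+|h_{kN+t-1}|+o(\lambda_k^2)$. Here $t-1\ge p-3>m$, so \eqref{h} applies to both terms in $h$. Take the maximum over $T_0$, apply part~1 of Lemma~\ref{lem:weights}, and divide by $\lambda_k^2$. With \eqref{B}, \eqref{R} and \eqref{UB}, this gives
$$
\sqrt X\le C\bigl(\sqrt{B/M}+X+U\bigr)\le C\bigl(M^{-1/2}+\varepsilon\bigr)\sqrt X .
$$
We fix $\varepsilon$ small and then $M\ge M_0$ large, so that $C(M^{-1/2}+\varepsilon)<1$. Then $X=0$, and $U=B=0$ by \eqref{UB}. This holds for every $\delta\le\min\{\delta_0,\delta_1\}$.

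\medskip\noindent\textit{Step 5: a competitor yields a chain.}
By Step 4, \eqref{RB} and \eqref{R}, we have $F_{kN+t}=o(\lambda_k^2)$ for $0\le t<N$. Since $X=0$, the two terms of \eqref{F} that contain $\Phi$ add up to $\lambda_k^2f_t(\omega)+o(\lambda_k^2)$.

For $t=0$, equations \eqref{fomega} and \eqref{h} now give
$$
|u_{kN}|^2/\lambda_k^2\longrightarrow3p\delta>0 .
$$
For $1\le t\le m$ we get $h_{kN+t}-\theta h_{kN+t-1}=o(\lambda_k^2)$. As $h_{kN}=o(\lambda_k^2)$, induction gives $h_{kN+t}=o(\lambda_k^2)$ for these $t$. Since $U=0$, this says that
$$
q_j(u_{kN},u_{(k-1)N})=o(\lambda_k^2),\qquad j=1,\ldots,m .
$$
By part~1 of Lemma~\ref{lem:chain}, the unit vectors $Y_k=u_{kN}/|u_{kN}|$ satisfy $q_j(Y_k,Y_{k-1})\to0$. Any pointwise limit of translates $(Y_{k+k_n})_k$, with $k_n\to\infty$, is a chain. Such a limit exists by compactness.

\medskip\noindent\textit{Step 6: a chain yields a competitor.}
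Conversely, let $(Y_k)$ be a chain. Its terms may be multiplied by arbitrary nonzero scalars. By Theorem~\ref{thm:signs}, we may assume that $|Y_k|^2=3p\delta$ and that every sum of consecutive $Y_k$ has norm at most $C\sqrt\delta$.

We define $y$ through $c^0,\ldots,c^{D-1}$. Let $c^0_t$ be zero for $t<r$ and equal to the first component of $\omega_t$ for $t\ge r$. Let $k_1\ge r$ be an integer to be chosen. For $1\le l<D$, let $c^l$ be the solution, vanishing at very negative times, of
$$
2^l\bigl(P(S)c^l\bigr)_t=\begin{cases}Y_k^l&\text{if }t=kN\text{ with }k\ge k_1,\\ 0&\text{otherwise.}\end{cases}
$$
The function $x(s)=2^sy(s)$ is admissible. The response of this recurrence to a unit impulse at time $0$ vanishes for $t\le0$ and is $N$-periodic for $t\ge1$. Hence $|c^l_t|\le C\sqrt\delta$ for $1\le l<D$, whatever $k_1$ is. The equation $q_1=0$ gives $Y^0_k=0$ and $c^1+\cdots+c^{D-1}=0$. In particular $w^0=0$.

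Consider first $i=0$ and large $t$. On the relevant windows $z$ coincides with $\omega$, and $V_t=\rho_t=h_t=0$. The finitely many nonzero values of $P(S)c^0$ contribute $C_0\theta^t$ to $E_t$, with $C_0$ independent of $k_1$. By \eqref{fomega} and \eqref{PhiV},
$$
E_t=-3p\delta\sum_{k\le t/N}\theta^{t-kN}+C_0\theta^t+3p\delta\sum_{k_1\le k\le t/N}\theta^{t-kN}
=\theta^t\Bigl(C_0-3p\delta\sum_{k<k_1}\theta^{-kN}\Bigr),
$$
where $k$ ranges over $\Z$. Once $\delta$ is fixed, we choose $k_1$ so that the last bracket is at most $-1$. Then $H(Dt)=C_*E_t\le-C_*4^{-Dt}$.

Consider now $1\le i<D$. If $y$ consisted of the periodic clock alone, we would have $c^i=0$, $u^i=0$, and $z^i=(0,w^i)\in\V$ with $w^i\ne0$. By \eqref{fomega} and \eqref{PhiV}, this would give $MV_t+H_t'=-\rho_t$. A nonzero $3$-periodic sequence of mean zero has no two consecutive zeros, so $\rho_t$ would be at least some fixed $\rho_*>0$. At large times the actual $y$ differs from the clock by at most $C\sqrt\delta$, and the last term of \eqref{split} is at most $C\delta+o(1)$. Thus
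$$
H_t^i\le-\rho_*+CM\sqrt\delta+o(1).
$$
We finally fix $0<\delta\le\min\{\delta_0,\delta_1,1\}$ with $CM\sqrt\delta\le\rho_*/2$.

By \eqref{JH}, the two cases together give $J_T(x)\ge1$ for all large $T$. So zero is not weakly maximal. None of $\eta,\nu,\varepsilon,M,\delta$ depends on $\kappa$, and the proof is complete. \hfill$\Box$


\subsection{Remarks and Corollaries}
\label{sec:cor}

For every $\kappa$, all partial derivatives of $L_\kappa$ vanish along $x_*\equiv0$. So $x_*$ satisfies the Euler--Lagrange equation and the $r$ transversality conditions of \cite{MT}. The first corollary shows that no effective strengthening of these conditions is enough.

By an \emph{effective necessary condition} we mean a program that reads the coefficients of $L$, may run forever, and stops only if zero is not weakly maximal. Examples are a computable sequence of decidable necessary conditions, or a search for a proof of non-optimality in a sound, recursively axiomatized theory.

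\begin{corollary}
\label{cor:nec}
For every effective necessary condition there are infinitely many $n$ such that zero is not weakly maximal for $L_{1/n}$ and yet is not rejected by the condition.
\end{corollary}

\begin{proof}
Otherwise the set of $n$ for which zero is not weakly maximal would be recursively enumerable. By Theorem~\ref{main}, so would be the set of machines that do not halt.
\end{proof}

\begin{corollary}
The set of $\kappa\in[0,1]$ for which zero is weakly maximal for $L_\kappa$ has infinitely many connected components. Hence, in the order $r$ of Theorem~\ref{main}, no finite Boolean combination of polynomial inequalities in the coefficients of $L$ characterizes the weak maximality of zero.
\end{corollary}

\begin{proof}
With finitely many components, the answer for $\kappa=1/n$ would be the same for all large $n$. The halting problem would then be decidable. A semialgebraic set meets a segment in finitely many components.
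\end{proof}

The next corollary treats the discrete time scales, with rational data, that satisfy condition $(H)$ of \cite{MT}. They include $h\Z$ and $q^{\mathbb N_0}$ for rational $h>0$ and $q>1$.

\begin{corollary}
\label{cor:scales}
Let $\sup\T=+\infty$, $\sigma(t)=a_1t+a_0$ and $\sigma(a)>a$, with $a,a_0,a_1$ rational. Consider problems \eqref{problem} of the order $r$ of Theorem~\ref{main} in which $L$ is a quadratic form with coefficients in $\mathbb Q[t]$. For this class the weak maximality of zero is undecidable, and no effective necessary condition rejects all non-optimal cases. If $a_1=1$, constant coefficients suffice.
\end{corollary}

\begin{proof}
Since $\sigma(t)\ge t$ for arbitrarily large $t$, we have $a_1\ge1$. As $\mu^\sigma=a_1\mu$, the points $t_k=\sigma^k(a)$ exhaust $[a,+\infty[\,\cap\,\T$. By induction on $i$,
$$
x^{\sigma^{r-i}\Delta^i}(t)=\mu(t)^{-i}\sum_{j=r-i}^r\gamma_{ij}\,x(\sigma^j(t)),\qquad \gamma_{ij}\in\mathbb Q,\quad\gamma_{i,r-i}=(-1)^i .
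$$
This system is triangular. So each $x(\sigma^j(t))$, $0\le j\le r$, is a linear form in the arguments of $L$, with coefficients polynomial in $\mu(t)$.

Put $\hat x(k)=\mu(t_k)x(t_k)$, and take $\mu(t_k)^{-1}L_\kappa(\hat x(k),\ldots,\hat x(k+r))$ as the Lagrangian at $t_k$. Its coefficients are rational polynomials in $\mu(t_k)$, and they are constant if $a_1=1$. Its integral from $a$ to $t_T$ equals the sum $J_T(\hat x)$ of the problem on $\Z$. The map $x\mapsto\hat x$ is a bijection between admissible functions, so Theorem~\ref{main} and Corollary~\ref{cor:nec} apply.
\end{proof}

\begin{remark}
\label{rem:oo}
For a rational quadratic form $L$ on $\Z$, the overtaking optimality of zero is decidable. It is equivalent to the existence of a positive semidefinite form $\Sigma$ on $\R^r$ with
$$
L(x_0,\ldots,x_r)\le\Sigma(x_0,\ldots,x_{r-1})-\Sigma(x_1,\ldots,x_r),
$$
and Tarski's algorithm \cite{Tarski} decides this. The equivalence is the storage function argument of Willems \cite{Willems72}. Sufficiency follows by summation. For necessity, suppose that $J_T(x)>0$ for some $T$ and some admissible $x$, which we may take of finite support. Widely spaced copies of $x$ with rapidly growing amplitudes then give $\limsup J_T=+\infty$. So overtaking optimality implies that $J_T\le0$ always. For $T\ge r$, the minimum of $-J_T$ with prescribed values $x(T),\ldots,x(T+r-1)$ is then a positive semidefinite form. It does not increase with $T$, and its limit is the required $\Sigma$.
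\end{remark}


\section{Illustrative Examples}
\label{sec:ex}

Both examples are on $\Z$ and have the form \eqref{lagr}. The first shows how a term that does not affect the Euler--Lagrange equation can decide optimality.

\begin{ex}
Let $r=1$, $g\in\R$, and $L=-(x(t+1)-2x(t))^2+g\,(x^2)^\Delta(t)$. Then
$$
J_T(x)=g\,x(T)^2-\sum_{t=0}^{T-1}(x(t+1)-2x(t))^2 .
$$
If $g\le0$, zero is overtaking optimal. If $g>0$, the competitor $x(t)=2^{t-1}$, $t\ge1$, has $J_T(x)=g4^{T-1}-1$, so zero is not weakly maximal.
\end{ex}

The second example shows in its simplest form the effect used in our proof: a competitor can be ahead at many times, but staying ahead imposes nonlinear restrictions on it.

\begin{ex}
Let $r=2$ and $L=-(x(t+2)+4x(t))^2+(xx^\sigma)^\Delta(t)$. Then
$$
J_T(x)=x(T)x(T+1)-\sum_{t=0}^{T-1}(x(t+2)+4x(t))^2 .
$$
Take $x(2)=x(3)=1$ and $x(t+2)=-4x(t)$ for $t\ge2$. Then $J_T(x)=(-4)^{T-2}-2$ for $T\ge2$, so zero is not overtaking optimal.

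Suppose now that $J_T(x)>0$ for all large $T$. Then $x$ eventually has constant sign, and the last two terms of the sum give
$$
J_T(x)\le x(T)x(T+1)-x(T)^2-x(T+1)^2\le0 .
$$
This contradiction shows that zero is weakly maximal.
\end{ex}


\section{Concluding Remarks}
\label{sec:conc}

Theorem~\ref{main} shows that, on the integers, Brock's weak maximality is undecidable for scalar quadratic problems with constant coefficients and fixed order. This remains so when the functional is uniformly negative definite on finitely supported variations. Necessary conditions such as those of \cite{MMT,MT} therefore cannot be completed, for all orders, to an effective test. By Remark~\ref{rem:oo}, overtaking optimality is decidable for the same problems.

The order that we obtain is large, and we have not tried to minimize it. Our argument interleaves several sequences in one, which requires a discrete time scale. We do not know whether the theorem holds for $\T=\R$.


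\end{document}
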